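# A Short Consistency Proof for Dynamic Classification using Gaussian Wavelet Coherence Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Eckley and Ombao classify a multivariate signal at each time point by applying a Gaussian likelihood rule to estimates of its transformed wavelet coherence. They show that the misclassification probability vanishes as the signal lengthens, and also as the classes move apart. Their proofs compute the mean and variance of the log-likelihood ratio. In this paper we deduce both results from a one-line inequality which requires no calculation with the likelihood. We work in their setting: the features are Gaussian with known parameters and distinct class means, the spectral estimate is consistent in the first limit, and the covariances stay bounded in the second. Their power-law assumption on the covariances is not needed. The same line gives an exponential error bound. A second short argument allows non-Gaussian features and consistently estimated class means, provided the eigenvalues of the fitted covariances tend to zero at comparable rates.

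**Keywords:** Wavelets; Local stationarity; Coherence; Classification; Consistency.

## 1 Introduction

This paper concerns the consistency of a supervised classifier for multivariate nonstationary signals. Methods which give one label to a whole signal have been built on the SLEX model by [6] and on the locally stationary wavelet model of [8] by [5]. Park, Eckley and Ombao [12] let the label change over time. Their main result, Proposition 1 of [12], says that the probability of a wrong label at a given location tends to zero as the signal length grows. Their Proposition 2 reaches the same conclusion as the distance between the classes grows.

The proofs in [12] show that a rescaled log-likelihood ratio concentrates around a positive constant. This ratio is a difference of correlated quadratic forms, and its variance takes several pages of fourth-moment calculations. The argument also takes each class covariance to be a fixed matrix times a common power of the signal length. Related concentration results for high-dimensional quadratic classifiers are given by [2].

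We know of no later proof directed at these two propositions, but the general literature on classification offers shorter routes. One is the Bhattacharyya bound, see for example [10]. This calls for the evaluation of a multivariate Gaussian integral, followed by control of the resulting determinants and inverse matrix. Another is to bound the Bayes error by class means and variances, as in [3, 4]. The argument of [4] is the closest to ours. It compares the Bayes rule with a linear rule, whose error is then bounded by a Chebyshev–Cantelli inequality.

Our proof needs neither a Gaussian integral nor a competing rule. Every point is at least half the distance between the class means away from one of those means. Points far from the true mean are rare under the true class. Points far from the wrong mean are rare under the wrong class, and those which are misclassified are by definition no more likely under the true class. Consistent estimation therefore gives consistent classification directly.

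The underlying idea is classical. The comparison of densities is that of Neyman and Pearson [9], and the resulting inequality is the two-point bound associated with Le Cam [7], see [13, Chapter 2]. It is normally read as a lower bound on estimation error. Our contribution is to observe that, read in the other direction, it replaces the whole of the appendix of [12] and removes one of its assumptions. We prove the inequality in full.

The paper is laid out as follows. Section 2 recalls the model and the one property of the spectral estimate that we use. Section 3 states the results, Section 4 gives two examples on the role of the assumptions, and Section 5 concludes. The proofs are in the Appendix.

## 2 The Multivariate Locally Stationary Wavelet Model

In the model of [11], a $P$-variate signal of length $T=2^J$ is written as

$$\mathbf X_t=\sum_{j\ge1}\sum_k \mathbf V_j(k/T)\,\psi_{j,t-k}\,\mathbf z_{j,k}.$$

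Here the $\psi_{j,\cdot}$ are discrete non-decimated wavelets, the $\mathbf V_j$ are lower triangular matrices, and the $\mathbf z_{j,k}$ are independent with zero mean and identity covariance. The local wavelet spectral matrix is $\mathbf S_j=\mathbf V_j\mathbf V_j^{\top}$. The coherence between channels $p$ and $q$, and its Fisher-$z$ transform, are

$$\rho_j^{(p,q)}=\frac{S_j^{(p,q)}}{\sqrt{S_j^{(p,p)}S_j^{(q,q)}}},\qquad \zeta_j^{(p,q)}=\tanh^{-1}\rho_j^{(p,q)}. \tag{1}$$

The estimate $\widehat{\mathbf S}_{jk}$ is the bias-corrected wavelet periodogram, averaged over the $2M_T+1$ locations centred at $k$. Throughout, $M_T\to\infty$ and $M_T/T\to0$ whenever $T\to\infty$. Under the regularity conditions of [11], the estimate then satisfies, for fixed $j,p,q$,

$$E\big[\widehat S_{jk}^{(p,q)}\big]-S_j^{(p,q)}(k/T)\to0,\qquad \operatorname{var}\big(\widehat S_{jk}^{(p,q)}\big)=\mathcal O(M_T^{-1})+\mathcal O(T^{-1}). \tag{2}$$

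This result of [11] is also the starting point of the proof in [12]. As there, we take (2) to be in force at the location being classified, whichever class it belongs to. In particular, neither argument covers a location at a class switch, where the smoothing window straddles two classes. We use (2) only to obtain convergence in probability.

## 3 Consistency of Dynamic Classification

Each location $k$ has a class $C(k)\in\{1,\dots,N_c\}$, and $\mathbf S_j(k/T)$ equals a constant matrix $\mathbf S_j^{(c)}$ when $C(k)=c$. Fix a set $\mathcal M$ of $N$ indices $(j,p,q)$ with $p<q$ at which (1) is defined for every class. That is, the auto-spectra are positive and the coherences lie in $(-1,1)$.

Let $\boldsymbol\mu_c\in\mathbb R^N$ list the transformed coherences of class $c$ over $\mathcal M$. The feature vector $\widehat{\boldsymbol\mu}_k$ is formed in the same way from $\widehat{\mathbf S}_{jk}$, and is set to zero if (1) is undefined. We write $|\cdot|$ for the Euclidean norm and $\Pr_c$ for probability given $C(k)=c$.

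### 3.1 Classification

Let $f_c$ be the $N(\boldsymbol\mu_c,\boldsymbol\Sigma_c)$ density, where $\boldsymbol\Sigma_c$ is positive definite and may depend on $T$. For two classes, the divergence criterion of [12] is $\Delta=\log(f_1/f_2)$, so that

$$2\Delta(\mathbf x)=(\mathbf x-\boldsymbol\mu_2)^{\top}\boldsymbol\Sigma_2^{-1}(\mathbf x-\boldsymbol\mu_2)-(\mathbf x-\boldsymbol\mu_1)^{\top}\boldsymbol\Sigma_1^{-1}(\mathbf x-\boldsymbol\mu_1)+\log\frac{\det\boldsymbol\Sigma_2}{\det\boldsymbol\Sigma_1}. \tag{3}$$

The decision is $D(\mathbf x)=1$ if $\Delta(\mathbf x)>0$, and $D(\mathbf x)=2$ otherwise. The analysis in [12] takes place under the following model for the features.

**(G)** Given $C(k)=c$, the vector $\widehat{\boldsymbol\mu}_k$ has density $f_c$.

This is introduced in Section 3.3 of [12] as an approximation. The proofs there treat it as exact, through the chi-squared distribution and Isserlis' theorem. We can now state the two results of [12], with their standing assumptions made explicit.

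**Proposition 1** *Assume (G) and $\boldsymbol\mu_1\ne\boldsymbol\mu_2$. Let $M_T\to\infty$ and $M_T/T\to0$, with the spectral estimate satisfying (2). Then*

$$\lim_{T\to\infty}\Pr\big(D(\widehat{\boldsymbol\mu}_k)=2\mid C(k)=1\big)=0.$$

**Proof:** See the Appendix.

The proof in [12] uses in addition that $\boldsymbol\Sigma_c=T^{-\alpha}\mathbf A_c$, for fixed positive definite matrices $\mathbf A_c$ and some $\alpha\in(0,1)$. We require no such form, and no relation between $\boldsymbol\Sigma_1$ and $\boldsymbol\Sigma_2$.

**Proposition 2** *Assume (G) and fix $T$. Let $|\boldsymbol\mu_1-\boldsymbol\mu_2|\to\infty$ with the covariances bounded or, more generally, with $\operatorname{tr}(\boldsymbol\Sigma_1+\boldsymbol\Sigma_2)=o(|\boldsymbol\mu_1-\boldsymbol\mu_2|^2)$. Then*

$$\Pr\big(D(\widehat{\boldsymbol\mu}_k)=2\mid C(k)=1\big)\to0.$$

**Proof:** See the Appendix.

In [12] the quantities formed from the covariances are held constant in this limit.

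Both propositions extend to any fixed $N_c>2$ when their hypotheses hold for every pair $(1,c)$. Indeed, class 1 fails to have the strictly largest likelihood only if $f_1(\widehat{\boldsymbol\mu}_k)\le f_c(\widehat{\boldsymbol\mu}_k)$ for some $c\neq1$. The error probability is therefore at most a sum of $N_c-1$ two-class error probabilities.

The rest of this section gives two complements. Neither is needed for Propositions 1 and 2.

### 3.2 Highly Discriminative Coefficients

In [12] the set $\mathcal M$ is chosen by ranking coefficients by a discrepancy measure. For two classes, the largest population value of this measure over $\mathcal M$ is

$$d=\max_{1\le i\le N}\frac{|(\boldsymbol\mu_1-\boldsymbol\mu_2)_i|}{\sqrt{(\boldsymbol\Sigma_1)_{ii}+(\boldsymbol\Sigma_2)_{ii}}}.$$

This number controls the error, however many coefficients are selected and however they are correlated. Let $\Phi$ be the standard normal distribution function.

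**Proposition 3** *Assume (G). For any $T$ and any $\mathbf a\ne\mathbf 0$, with $\sigma_c=(\mathbf a^{\top}\boldsymbol\Sigma_c\mathbf a)^{1/2}$,*

$$\Pr\big(D(\widehat{\boldsymbol\mu}_k)=2\mid C(k)=1\big)\le2\Phi\left(-\frac{|\mathbf a^{\top}(\boldsymbol\mu_1-\boldsymbol\mu_2)|}{\sigma_1+\sigma_2}\right).$$

*In particular, this probability is at most $\exp(-d^2/4)$.*

**Proof:** See the Appendix.

The ratio in this bound, and the threshold used in its proof, come from the minimax linear rule of Anderson and Bahadur [1]. If $\boldsymbol\mu_1\neq\boldsymbol\mu_2$ and $\boldsymbol\Sigma_c=T^{-\alpha}\mathbf A_c$, the error is at most $\exp(-bT^\alpha)$ for some $b>0$. Chebyshev's inequality applied to the moments in [12] gives $\mathcal O(T^{-\alpha})$.

### 3.3 Training Data and Non-Gaussian Features

In applications (G) holds only approximately, and the parameters are fitted to training signals. Let $\widetilde\Delta$ and $\widetilde D$ be the criterion and decision obtained from (3) using possibly random vectors $\widetilde{\boldsymbol\mu}_c$ and positive definite matrices $\widetilde{\boldsymbol\Sigma}_c$. Among the $2N$ eigenvalues of $\widetilde{\boldsymbol\Sigma}_1$ and $\widetilde{\boldsymbol\Sigma}_2$, let $\lambda$ be the largest and $\lambda/\kappa$ the smallest.

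**Proposition 4** *Condition on $C(k)=1$, and do not assume (G). Suppose that $\kappa$ is bounded in probability. Then $\Pr_1(\widetilde D(\widehat{\boldsymbol\mu}_k)=2)\to0$ in each of the following cases.*

*(i) $T\to\infty$, (2) holds, $\boldsymbol\mu_1\ne\boldsymbol\mu_2$, and in probability $\lambda\to0$ and $\widetilde{\boldsymbol\mu}_c\to\boldsymbol\mu_c$ for $c=1,2$.*

*(ii) $|\boldsymbol\mu_1-\boldsymbol\mu_2|\to\infty$, while $\lambda$, $\widehat{\boldsymbol\mu}_k-\boldsymbol\mu_1$ and $\widetilde{\boldsymbol\mu}_c-\boldsymbol\mu_c$ for $c=1,2$ are bounded in probability.*

**Proof:** See the Appendix.

For covariances of the form $T^{-\alpha}\mathbf A_c$, the ratio $\kappa$ is constant and $\lambda\to0$. Thus, although the proof of Proposition 1 in [12] uses both (G) and the power law, either one is enough.

## 4 Examples

We now give two examples at the level of the feature vector. They are not claimed to arise from a particular wavelet process. In both, $N=2$, $\varepsilon\to0$, $\eta=e^{-2/\varepsilon}$ and

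$$\boldsymbol\mu_1=(0,0)^{\top},\quad\boldsymbol\mu_2=(1,0)^{\top},\quad\boldsymbol\Sigma_1=\varepsilon\mathbf I,\quad\boldsymbol\Sigma_2=\varepsilon\operatorname{diag}(1,\eta).$$

Substitution in (3) gives

$$2\varepsilon\Delta(\mathbf x)=(\eta^{-1}-1)x_2^2-2x_1-1. \tag{4}$$

### 4.1 Example with Gaussian Features

Assume (G). Here $d^2=1/(2\varepsilon)$, so by Proposition 3 the error is at most $e^{-1/(8\varepsilon)}$.

Under class 1 we may write $\widehat{\boldsymbol\mu}_k=\sqrt\varepsilon\,(Z_1,Z_2)^{\top}$, with $Z_1,Z_2$ independent standard normal variables. By (4), $2\eta\Delta(\widehat{\boldsymbol\mu}_k)\to Z_2^2$ in mean square, and so $\operatorname{var}(\Delta)/(E[\Delta])^2\to2$. No rescaling of $\Delta$ therefore has both a positive limiting mean and a vanishing variance. The rule is consistent, although the mean and variance argument of [12] cannot show it.

### 4.2 Example with Non-Gaussian Features

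We now add a point mass, a device also used in [4]. Under class 1, let $\widehat{\boldsymbol\mu}_k$ equal $\mathbf 0$ with probability $1/2$ and be drawn from $N(\mathbf 0,2\varepsilon\mathbf I)$ otherwise. It still has mean $\boldsymbol\mu_1$ and covariance $\boldsymbol\Sigma_1$, so it is a consistent estimate. However, $\Delta(\mathbf 0)<0$ by (4), and the error is at least $1/2$ for every $\varepsilon$. Hence (G) and the condition on $\kappa$ cannot both simply be dropped.

## 5 Discussion and Future Work

We have shown that, under the Gaussian feature model of [12], the misclassification probability is at most the sum of two probabilities of large estimation error. Both consistency results of [12] follow at once. The inequality uses (G) only to know that $f_c$ is the true density of the features under class $c$. It therefore applies equally to other features, such as partial coherence, whenever their likelihood is correctly specified.

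Like those of [12], our results treat a fixed set $\mathcal M$ and one location at a time. The large-$T$ results also require consistent spectral estimation at that location. It would be useful to account for the selection of $\mathcal M$ from the training data, and to quantify the error within a smoothing window of a class switch.

## Appendix

### Proof of Proposition 1

Put $r=\frac12|\boldsymbol\mu_1-\boldsymbol\mu_2|$ and $F_c=\{\mathbf x:|\mathbf x-\boldsymbol\mu_c|\ge r\}$. By the triangle inequality, $F_1\cup F_2=\mathbb R^N$. The rule chooses class 2 exactly where $f_1\le f_2$, so (G) gives

$$\Pr\nolimits_1\big(D(\widehat{\boldsymbol\mu}_k)=2\big)=\int_{\{f_1\le f_2\}}\min(f_1,f_2)\le\int_{F_1}f_1+\int_{F_2}f_2=\sum_{c=1}^2\Pr\nolimits_c(\widehat{\boldsymbol\mu}_k\in F_c). \tag{5}$$

Under class $c$, (2) implies that $\widehat{\mathbf S}_{jk}\to\mathbf S_j^{(c)}$ in probability. For each index in $\mathcal M$ the map (1) is continuous at $\mathbf S_j^{(c)}$, so $\widehat{\boldsymbol\mu}_k\to\boldsymbol\mu_c$ in probability. Since $r>0$ is fixed, both terms on the right of (5) tend to zero. □

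### Proof of Proposition 2

Inequality (5) used only (G). Under class $c$ we have $E|\widehat{\boldsymbol\mu}_k-\boldsymbol\mu_c|^2=\operatorname{tr}\boldsymbol\Sigma_c$. By Markov's inequality, the right side of (5) is at most $\operatorname{tr}(\boldsymbol\Sigma_1+\boldsymbol\Sigma_2)/r^2$, which tends to zero. □

### Proof of Proposition 3

Inequality (5) holds for any two Borel sets $F_1,F_2$ which cover $\mathbb R^N$. Changing the sign of $\mathbf a$ if necessary, we may suppose that $z=\mathbf a^{\top}(\boldsymbol\mu_2-\boldsymbol\mu_1)/(\sigma_1+\sigma_2)\ge0$. Set

$$t=\mathbf a^{\top}\boldsymbol\mu_1+z\sigma_1=\mathbf a^{\top}\boldsymbol\mu_2-z\sigma_2,$$

and take $F_1=\{\mathbf x:\mathbf a^{\top}\mathbf x\ge t\}$ and $F_2=\{\mathbf x:\mathbf a^{\top}\mathbf x\le t\}$. Each term on the right of (5) then equals $\Phi(-z)$, which proves the first bound.

Now let $\mathbf a$ be a coordinate vector attaining the maximum in the definition of $d$. Since $\sigma_1+\sigma_2\le\sqrt{2(\sigma_1^2+\sigma_2^2)}$, we have $z\ge d/\sqrt2$. Therefore

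$$2\Phi(-z)=\sqrt{2/\pi}\int_0^\infty e^{-(z+s)^2/2}\,ds\le e^{-z^2/2}\le e^{-d^2/4}.$$

□

### Proof of Proposition 4

All eigenvalues of the two fitted covariances lie in $[\lambda/\kappa,\lambda]$. Bounding the three terms of (3) in turn gives

$$2\lambda\widetilde\Delta(\widehat{\boldsymbol\mu}_k)\ge|\widehat{\boldsymbol\mu}_k-\widetilde{\boldsymbol\mu}_2|^2-\kappa|\widehat{\boldsymbol\mu}_k-\widetilde{\boldsymbol\mu}_1|^2-N\lambda\log\kappa. \tag{6}$$

Put $\delta=|\boldsymbol\mu_1-\boldsymbol\mu_2|$. In case (i), $\widehat{\boldsymbol\mu}_k\to\boldsymbol\mu_1$ in probability by (2) and the continuity of (1). Hence, in both cases, the quantities $(\widehat{\boldsymbol\mu}_k-\boldsymbol\mu_1)/\delta$, $(\widetilde{\boldsymbol\mu}_c-\boldsymbol\mu_c)/\delta$ and $\lambda/\delta^2$ tend to zero in probability.

Since $\kappa\ge1$ is bounded in probability, the right side of (6) divided by $\delta^2$ tends to 1 in probability. Thus $\Pr_1(\widetilde\Delta(\widehat{\boldsymbol\mu}_k)\le0)\to0$. □
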